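# The Hessian of mutual information from first derivatives alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual information allows sequence-function relationships to be learned from experiments whose noise is unknown. Atwal and Kinney showed that its Hessian at the true model is minus a Fisher-weighted conditional covariance, and that the null directions of this Hessian are exactly the "diffeomorphic modes." We give a short proof of this result. The information lost by using a wrong model is a difference of two divergences, each of which is, to leading order, the square of a first-order quantity. Jensen's inequality bounds the second divergence by the first, so the usual regularity of likelihood controls every limit. The proof uses no second derivatives of the model or of any density, no delta functions, and no integration by parts.

## 1 Introduction

A massively parallel experiment assigns a noisy measurement to each member of a large library of biological sequences. From these data one hopes to learn how activity depends on sequence. Likelihood can be used for this only if the noise is modeled, whereas the mutual information between predictions and measurements needs no such model [2]. It is therefore natural to ask how much precision is lost by using mutual information.

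Atwal and Kinney [1] answered this question by computing the Hessians of both objective functions. They found that mutual information never constrains parameters more tightly than likelihood does, and that its Hessian vanishes precisely along the diffeomorphic modes of the model. This is the central result of their paper (Section 7.2 of [1]), and it is the theorem we prove here.

Their derivation (Appendix B of [1]) takes about sixty displayed equations. The density of predictions is written as an integral of a delta function and differentiated twice. The two resulting entropy corrections are split into four terms each, and three of the four pairs are shown to cancel. The technique comes from sensory neuroscience, where the analogous Hessian had been found for linear filters [3,4].

The same matrix is known in statistics as the efficient information of a single-index model [5], and that literature offers the shortest earlier route we know. One treats the conditional law of the measurement given the prediction as a parametric family [6], computes its score, and applies Fisher's identity. This route needs two derivatives of an implicitly defined conditional probability, together with integrable bounds on them. Even the existence of the first derivative has required separate study [8,11].

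Here we keep only the first-order part of that calculation and replace the rest by one use of Jensen's inequality. We begin by describing the inference problem and diffeomorphic modes. We then state the theorem and apply it to Gaussian selection. Appendix A contains the entire proof. Appendix B is an optional extension showing that, for libraries with a density, no smoothness of the conditional law need be assumed at all.

Several ingredients are borrowed, although all are proved below. The identity relating likelihood to mutual information is from [2]. Identifying the derivative of a conditional expectation with test functions is an idea of Newey [7]; see also [8]. Expanding the link function inside a conditional expectation appears in [9,10], and Tanaka [11] uses the derivative of the conditional expectation to obtain efficiency bounds. Our contribution is to show that these first-order facts, together with convexity, already give the Hessian.

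## 2 Inference using likelihood and mutual information

Let $S$ be a random sequence drawn from the library. A model with parameters $\theta\in\mathbb R^k$ predicts a scalar activity $R=r(\theta,S)$, which may be nonlinear in both arguments. The true parameters are $\theta^*$, and $R^*=r(\theta^*,S)$. The measurement $M$ takes finitely or countably many values, has finite entropy $H[M]$, and obeys
$$p(M=m\mid S)=\pi(m|R^*),$$
where $\pi$ is the true noise function.

We write $\langle\cdot\rangle$ for expectation, $\langle\cdot\mid R\rangle$ for conditional expectation, and $p_\theta(m|R)$ for the probability that $M=m$ given $R$. In the large data limit, likelihood and mutual information are
$$L(\theta)=\langle\log\pi(M|R)\rangle,\qquad I(\theta)=H[M]+\langle\log p_\theta(M|R)\rangle. \tag{1}$$
We will also use the Fisher information of the noise function and the summand of the Kullback-Leibler divergence,
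$$J(\rho)=\sum_m\frac{\pi'(m|\rho)^2}{\pi(m|\rho)},\qquad d(x,y)=x\log\frac xy-x+y,$$
where the prime denotes $\partial/\partial\rho$.

The calculation in [1] is formal: functions are taken to be smooth, and derivatives are moved freely through averages. We need only the following part of that regularity.

**(i)** Each $\pi(m|\cdot)$ is positive and differentiable, $J$ is finite, and $r(\cdot,S)$ is almost surely differentiable at $\theta^*$.

**(ii)** There are functions $G_m(S)$ with $\sum_m\langle G_m\rangle<\infty$ such that, for $\theta$ near $\theta^*$,
$$d\big(\pi(m|R^*),\pi(m|R)\big)\le|\theta-\theta^*|^2\,G_m(S).$$

**(iii)** Some version of $p_\theta(m|\rho)$ with $p_{\theta^*}=\pi$ is almost surely differentiable in $(\theta,\rho)$ at the point $(\theta^*,R^*)$.

Condition (ii) concerns likelihood only. Its left side vanishes at $\theta^*$ along with its gradient, and in a smooth model it has Hessian
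$$\nabla_\theta^2\,\pi(m|R)-\pi(m|R^*)\,\nabla_\theta^2\log\pi(m|R).$$
By Taylor's theorem, (ii) therefore follows from the standard domination conditions for differentiating $\sum_m\pi=1$ and $L$ twice under the average.

Condition (iii) holds whenever the densities $p(R,M)$ and $p(R)$ are smooth in $(\theta,R)$, as they are taken to be in [1]. This is because $p_\theta$ is their ratio, and the denominator is almost surely positive at $(\theta^*,R^*)$.

## 3 Diffeomorphic modes

Let $\nabla r$ denote the $\theta$-gradient of $r$ at $\theta^*$. Moving the parameters along a vector $v$ changes the prediction at the rate
$$V=v\cdot\nabla r.$$
Following [1,2], we call $v$ a diffeomorphic mode at $\theta^*$ if this rate depends on the sequence only through its activity, that is, if for some function $h$,
$$V=h(R^*)\quad\text{almost surely}. \tag{2}$$

These are also the directions that are "dual" to changes of the noise function [1]. Indeed, $\log\pi(m|R)$ changes at the rate $V\pi'(m|R^*)/\pi(m|R^*)$. If $J>0$, then at each activity some $\pi'(m|\cdot)$ is nonzero, so this rate is a function of $(m,R^*)$ exactly when Eq. (2) holds.

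## 4 Error bars from likelihood and mutual information

The error bars discussed in [1] are set by the quadratic behavior of $L$ and $I$ near $\theta^*$, which is as follows.

**Theorem** (Atwal and Kinney). *Assume (i), (ii) and (iii). As $\delta\to0$,*
$$
\begin{aligned}
L(\theta^*+\delta)&=L(\theta^*)+\tfrac12\delta^TH\delta+o(|\delta|^2),\\
I(\theta^*+\delta)&=I(\theta^*)+\tfrac12\delta^TK\delta+o(|\delta|^2),
\end{aligned}\tag{3}
$$
*where*
$$
\begin{aligned}
H_{ij}&=-\big\langle J(R^*)\,\partial_ir\,\partial_jr\big\rangle,\\
K_{ij}&=-\Big\langle J(R^*)\big[\langle\partial_ir\,\partial_jr\mid R^*\rangle-\langle\partial_ir\mid R^*\rangle\langle\partial_jr\mid R^*\rangle\big]\Big\rangle.
\end{aligned}\tag{4}
$$
*For every vector $v$ we have $-v^THv\ge-v^TKv\ge0$. If $J(R^*)>0$ almost surely, then $v^TKv=0$ if and only if $v$ is a diffeomorphic mode.*

The integrands in Eq. (4) are read as zero where $J(R^*)=0$. Quadratic Taylor coefficients are unique, so $H$ and $K$ are the matrices of second derivatives whenever $L$ and $I$ are twice differentiable, as [1] presupposes.

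The last two assertions follow at once from Eq. (4), since
$$-v^THv=\langle J(R^*)V^2\rangle\ \ge\ \langle J(R^*)\operatorname{var}(V\mid R^*)\rangle=-v^TKv\ \ge\ 0,$$
and $\operatorname{var}(V\mid R^*)$ vanishes almost surely exactly when Eq. (2) holds. Eqs. (3) and (4) are derived in Appendix A.

Appendix B shows that the theorem remains true when (iii) is replaced by a condition that can be read directly from the library and the model:

**(iii′)** $S$ has a density on $\mathbb R^D$, $r$ is continuously differentiable in $(\theta,S)$, and $\nabla_S\,r(\theta^*,S)\ne0$ almost surely.

Some condition of this kind is needed. Take $S$ uniform on $\{0,1\}^2$, $R=\theta^TS$, $\theta^*=(1,1)$, and logistic noise. Conditions (i) and (ii) hold. For all $\theta$ near $\theta^*$ the prediction $R$ determines $R^*$, so $I$ is locally constant. Yet Eq. (4) gives $K\neq0$, because two different sequences have $R^*=1$. This case lies outside the setting of [1], where $R$ is continuous.

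## 5 Worked example: Gaussian selection

In the Gaussian selection model of [1], $R=\theta^TS$ and there are two bins, with $p(M=1)/p(M=0)=\epsilon$. Sequences in bin $M$ are Gaussian with identity covariance and mean $\mu+M\beta\theta^*$, where $\beta\ne0$ and $\theta^*\neq0$. Bayes's rule gives, for a constant $\alpha$,
$$\pi(1|\rho)=\frac{e^{\alpha+\beta\rho}}{1+e^{\alpha+\beta\rho}},\qquad J(\rho)=\beta^2\,\pi(0|\rho)\,\pi(1|\rho).$$
Conditions (i) and (iii′) are evident. Condition (ii) holds with $G_m=\beta^2|S|^2/8$, because the second derivative of $\log(1+e^x)$ is at most $1/4$.

Let $P_\perp$ be the projection orthogonal to $\theta^*$. Within each bin, $P_\perp S$ is independent of $R^*$, and its law is the same in both bins. Thus $\operatorname{cov}(S\mid R^*)=P_\perp$, and
$$K=-\langle J(R^*)\rangle\,P_\perp$$
for every $\epsilon$. The only null direction is the rescaling of $\theta$. As $\epsilon\to0$,
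$$\langle J(R^*)\rangle=\beta^2\,p(M=1)\,\langle\pi(0|R^*)\mid M=1\rangle\sim\beta^2\epsilon,$$
which recovers the rare-selection result of [1].

## 6 Discussion

The two terms of $K$ have separate origins in this proof. The second moment of $V$ measures the likelihood lost by moving $\theta$ with the noise function held fixed. The squared conditional mean of $V$ measures the likelihood regained by refitting the noise function. Refitting is a conditional average, so the gain cannot exceed the loss. This is why no separate bound on $p_\theta$ or its derivatives is needed.

Like the Hessian calculation in [1], the theorem concerns the large data limit and a model class that contains the truth. It does not address the errors made in estimating mutual information from a finite sample.

## Appendix A: Hessians of likelihood and mutual information

We use two textbook facts [14, Ch. 13]. A uniformly integrable sequence that converges in probability also converges in $L^1$. A sequence is uniformly integrable if it is bounded in $L^2$, or if it is dominated by conditional expectations of a single integrable variable.

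Since the unit sphere is compact, it suffices to prove Eq. (3) along sequences $\theta=\theta^*+tv_t$ with $t\downarrow0$ and unit vectors $v_t\to v$. For each $m$, define
$$a=\pi(m|R^*),\qquad b=\pi(m|R),\qquad c=p_\theta(m|R)=\langle a\mid R\rangle.$$
The last equality holds because $a=p(M=m\mid S)$ and $R$ is a function of $S$.

### A.1 Information loss as a difference of divergences

Each of $a$, $b$, $c$ sums to one over $m$, so Eq. (1) gives
$$\sum_m\langle d(a,b)\rangle=L(\theta^*)-L(\theta),\qquad\sum_m\langle d(c,b)\rangle=I(\theta)-H[M]-L(\theta). \tag{5}$$
All terms are finite, by (ii) and $H[M]<\infty$. Since $I(\theta^*)=H[M]+L(\theta^*)$, subtraction yields
$$I(\theta^*)-I(\theta)=\sum_m\langle d(a,b)\rangle-\sum_m\langle d(c,b)\rangle. \tag{6}$$
The function $d$ is convex in its first argument, and $b$ is a function of $R$. Condition (ii) and Jensen's inequality therefore give
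$$d(a,b)\le t^2G_m,\qquad d(c,b)\le\langle d(a,b)\mid R\rangle\le t^2\langle G_m\mid R\rangle. \tag{7}$$
Finally, Taylor's theorem in $x$ shows that
$$d(x,y)=\frac{(x-y)^2}{2\xi}\quad\text{for some $\xi$ between $x$ and $y$}. \tag{8}$$
So we need only find $b-a$ and $b-c$ to first order.

### A.2 First-order changes

We claim that, almost surely,
$$\frac{b-a}{t}\to u\equiv\pi'(m|R^*)\,V,\qquad\frac{b-c}{t}\to\langle u\mid R^*\rangle. \tag{9}$$
The first limit is the chain rule. For the second, write $b-c=p_{\theta^*}(m|R)-p_\theta(m|R)$. By (iii), $(b-c)/t$ converges to $g(R^*)$, where $g=-v\cdot\nabla_\theta\,p_\theta(m|\cdot)\big|_{\theta^*}$.

Both quotients are bounded in $L^2$, by Eqs. (7) and (8) with $\xi\le1$, so both converge in $L^1$. Using $c=\langle a\mid R\rangle$, we find for every bounded continuous $\phi$ that
$$\langle g(R^*)\phi(R^*)\rangle=\lim\Big\langle\frac{b-c}{t}\,\phi(R)\Big\rangle=\lim\Big\langle\frac{b-a}{t}\,\phi(R)\Big\rangle=\langle u\,\phi(R^*)\rangle.$$
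Hence $g(R^*)=\langle u\mid R^*\rangle$, which proves Eq. (9).

### A.3 Derivation of Eqs. (3) and (4)

By Eq. (9), both $b$ and $c$ tend to $a>0$. Eq. (8) then gives
$$\frac{d(a,b)}{t^2}\to\frac{\pi'(m|R^*)^2}{2\pi(m|R^*)}\,V^2,\qquad\frac{d(c,b)}{t^2}\to\frac{\pi'(m|R^*)^2}{2\pi(m|R^*)}\,\langle V\mid R^*\rangle^2.$$
By Eq. (7), both sequences are uniformly integrable, and their means are at most $\langle G_m\rangle$, which is summable. We may therefore average these limits and sum them over $m$, and the results are finite. Eqs. (5) and (6) become
$$\frac{L(\theta^*)-L(\theta)}{t^2}\to\frac12\big\langle J(R^*)V^2\big\rangle,\qquad\frac{I(\theta^*)-I(\theta)}{t^2}\to\frac12\Big\langle J(R^*)\big[V^2-\langle V\mid R^*\rangle^2\big]\Big\rangle.$$
These limits are $-\frac12v^THv$ and $-\frac12v^TKv$, which completes the proof. ∎

## Appendix B: Libraries with a density

Condition (iii) was used only for the second limit in Eq. (9), and Section A.3 needs that limit only in probability. Now $(b-c)/t=\langle(b-a)/t\mid R\rangle$, and $(b-a)/t\to u$ in $L^1$. Conditional expectation is an $L^1$ contraction, so it suffices to show that (iii′) implies
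$$\langle f\mid R\rangle\to\langle f\mid R^*\rangle\quad\text{in }L^1,\text{ for every integrable }f(S). \tag{10}$$
By linearity, we may treat separately the case in which $f$ is a function of $R^*$ and the case $\langle f\mid R^*\rangle=0$.

In the first case we may assume, by approximation, that $f=\phi(R^*)$ with $\phi$ bounded and continuous. Then
$$\|\langle f\mid R\rangle-f\|_1\le2\|\phi(R)-\phi(R^*)\|_1\to0.$$

For the second case, let $T_\theta w$ be the image of the signed measure $w(s)\,ds$ under $r(\theta,\cdot)$. If $w$ is $f$ times the library density, then $\|\langle f\mid R\rangle\|_1$ is the total variation norm of $T_\theta w$, and $T_{\theta^*}w=0$. It is thus enough to prove that $T_\theta w\to T_{\theta^*}w$ in total variation for every integrable $w$ on the open set $\{\nabla_s\,r(\theta^*,s)\ne0\}$. This is an elementary instance of a known kind of continuity [12,13], and we include the argument.

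The maps $T_\theta$ are linear contractions. By approximation and a partition of unity, we may take $w$ continuous and compactly supported in a bounded open box on whose closure one partial derivative, say $\partial r(\theta^*,s)/\partial s_1$, is nonzero. For $\theta$ near $\theta^*$, the map
$$\Phi_\theta(s)=(r(\theta,s),s_2,\dots,s_D)$$
is a diffeomorphism of this box onto its image. It carries $w\,ds$ to the density $(w/|\partial r/\partial s_1|)\circ\Phi_\theta^{-1}$, extended by zero. These densities are uniformly bounded, are supported in a common bounded set, and converge pointwise as $\theta\to\theta^*$. They therefore converge in $L^1$. Projecting onto the first coordinate gives $T_\theta w\to T_{\theta^*}w$, and Eq. (10) follows. ∎
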